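# A Pitman–Koopman–Darmois Theorem for Lossy Data Compression under Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the statistical approach to lossy compression, the role of the likelihood is played by the probability that a codebook distribution assigns to a distortion ball around the data. We ask which families of codebooks have a small sufficient statistic for this likelihood.

We answer the question for compact families of i.i.d. codebooks on $\mathbb R^d$, with squared-error distortion, bounded data, and a distortion level strictly between the minimal and the average distortion. Suppose the log-likelihood ratios may be in error by an amount that tends to infinity with the sample size $n$ but is $o(n)$. Then a continuous sufficient statistic of bounded dimension exists if and only if all but finitely many of the codebooks are Gaussian. For $K$ non-Gaussian codebooks the least dimension is exactly $K-1$.

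For connected families with more than one member, and a large enough constant error, there is a gap. With scalar data, either the family is Gaussian and two numbers suffice, or $\Theta(\log n)$ real numbers, or $\Theta(\log^2 n)$ bits, are necessary and sufficient. In $\mathbb R^d$ the least dimension for a non-Gaussian family lies between the orders $\log n$ and $(\log n)^d$, and both orders occur.

## 1 Introduction

To select a code from a family, one needs to know how well each member compresses the data. It is natural to ask how much of the data must be kept for this purpose.

To be specific, take the source alphabet $A=[-a,a]^d$, the reproduction alphabet $\mathbb R^d$, and a distortion level $D>0$. For $x=x_1^n\in A^n$ let
$$B(x,D)=\Big\{y_1^n:\ \frac1n\sum_{i=1}^n|x_i-y_i|^2\le D\Big\}.$$
By the correspondence between codes and distributions in [2], a distribution $Q$ on $\mathbb R^d$ defines a code with idealized length
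$$L_n(Q,x)=-\log Q^n(B(x,D))\quad\text{nats}.$$
We call $Q$ a *codebook*. Madiman, Harrison and Kontoyiannis [1] treat $Q^n(B(x,D))$ as a likelihood, and build lossy maximum likelihood and lossy Minimum Description Length (MDL) estimates from it. They point out that these estimates are hard to compute even in simple cases. Their explicit real-valued examples are Gaussian.

For the ordinary likelihood, the tractable families are identified by the theorem of Darmois, Koopman and Pitman [6][7][8]. Under regularity conditions, a sufficient statistic of fixed dimension exists exactly for exponential families; see [9] for continuous statistics. So we ask: *what are the exponential families of lossy compression?*

One example is known. Lapidoth [5] showed that the performance of Gaussian codebooks depends on the source only through its second moment, and the rate of i.i.d. Gaussian codebooks is computed in [3, Example 1]. We show that there is essentially no other example, and we determine the cost of using any other connected family. We know of no earlier work on sufficiency for the lossy likelihood.

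## 2 Sufficiency and Lossy Compression

Write $\langle P,g\rangle=\int g\,dP$, and let $\hat P_x$ be the empirical distribution of $x$. Sets of distributions carry the weak topology. Following [3], let
$$D_{\min}=\int \operatorname{dist}(x,\operatorname{supp}Q)^2P(dx),\qquad D_{\rm av}=\iint|x-y|^2P(dx)Q(dy)\le\infty .$$
A pair $(P,Q)$ is *regular* if $D_{\min}<D<D_{\rm av}$. For such pairs the coding rate is [3]
$$R(P,Q)=\max_{\lambda>0}\,\langle P,f_Q(\cdot,\lambda)\rangle,\tag{1}$$
where
$$f_Q=-\log Z_Q,\qquad Z_Q(x,\lambda)=\int e^{-\lambda(|x-y|^2-D)}Q(dy).$$

**Standing assumptions.** $\mathcal Q$ is a compact family of codebooks. $\mathcal S$ is a closed set of distributions on $A$ with nonempty interior. Every pair in $\mathcal S\times\mathcal Q$ is regular.

No moments, densities or parametrization are required. If one source is regular for every member of $\mathcal Q$, then any small enough closed neighborhood of it can serve as $\mathcal S$. We consider the strings in $\mathcal X_n=\{x\in A^n:\hat P_x\in\mathcal S\}$.

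Code selection depends only on differences of code-lengths. For $x,x'\in\mathcal X_n$ we therefore put
$$\operatorname{gap}_L(x,x')=\sup_{Q,Q'\in\mathcal Q}\big|[L_n(Q,x)-L_n(Q',x)]-[L_n(Q,x')-L_n(Q',x')]\big|.$$
A statistic $T$ on $\mathcal X_n$ is *$\epsilon$-sufficient* if $T(x)=T(x')$ implies $\operatorname{gap}_L(x,x')\le\epsilon$. For $\epsilon=0$ this is the Fisher–Neyman factorization criterion. We measure its size in two ways:

- $k_n(\epsilon)$ is the least $k$ for which a continuous $\epsilon$-sufficient $T:\mathcal X_n\to\mathbb R^k$ exists.
- $b_n(\epsilon)$ is the base-2 logarithm of the least number of values taken by any $\epsilon$-sufficient statistic, continuous or not.

This notion is the one that lossy MDL needs. If $T$ is $\epsilon$-sufficient, we may replace the data by any string with the same value of $T$ and lose at most $\epsilon$ in penalized code-length, whatever the penalty. Conversely, a statistic that permits an $\epsilon$-optimal choice for every penalty is $2\epsilon$-sufficient. To see this, use penalties that are infinite except at two codebooks.

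## 3 A Lossy Pitman–Koopman–Darmois Theorem

Throughout, "Gaussian" includes singular covariance matrices.

**Theorem 1 (Characterization)** Under the standing assumptions the following hold:

1. If $\mathcal Q$ consists of $K\ge2$ distinct non-Gaussian codebooks, then there are constants $c,C,n_0>0$ such that
$$k_n(\epsilon)=K-1\qquad\text{for } n\ge n_0,\quad C\le\epsilon\le cn.$$
2. Let $\epsilon_n\to\infty$ with $\epsilon_n=o(n)$. Then $k_n(\epsilon_n)$ is bounded if and only if $\mathcal Q$ has only finitely many non-Gaussian members.

Listing the $K-1$ rate differences is always enough, and part 1 says that nothing better is possible. This holds however closely the codebooks are related. They may lie in a one-parameter exponential family, or be translates or Gaussian smoothings of one another. Since $k_n(0)\ge k_n(\epsilon)$, the lower bounds also apply to exact sufficiency.

The proof follows the complex zeros of $Z_Q(\cdot,\lambda)$. As in Cramér's theorem [16], Hadamard's factorization shows that only Gaussians have none. The main difficulty is that the maximizing $\lambda$ in (1) depends on both $P$ and $Q$, so the zeros belonging to two codebooks might move together. Proposition 3 rules this out.

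## 4 Examples: Gaussian vs. Binary Codes

**Example 1. Gaussian Codes.** Let $d=1$ and $Q_\theta=N(0,\theta)$, as in [1]. Then $\theta^{-1}\sum_i(x_i-Y_i)^2$ is noncentral chi-square with noncentrality $\theta^{-1}\sum_i x_i^2$. So $\sum_i x_i^2$ is exactly sufficient, as it is in the lossless case.

**Example 2. Binary Codes.** Let $d=a=1$ and $Q_\theta=\theta\delta_1+(1-\theta)\delta_{-1}$ with $\theta\in[1/4,3/4]$. For $1/3<D<4/3$ the standing assumptions hold near the uniform source. This is also a one-parameter exponential family, but now
$$Z_{Q_\theta}(x,\lambda)=2\sqrt{\theta(1-\theta)}\;e^{-\lambda(x^2+1-D)}\cosh\Big(2\lambda x+\frac12\log\frac{\theta}{1-\theta}\Big).$$
The zeros of the hyperbolic cosine move with $\theta$. By Theorem 1, no continuous statistic of fixed dimension is sufficient, even with an error of $o(n)$.

The same conclusion holds for any nontrivial compact range of Laplace, gamma or Poisson codebooks that satisfies the standing assumptions. The next theorem shows that all of these need the same order of memory.

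## 5 A Dichotomy Theorem

**Theorem 2 (Dichotomy)** Suppose that:

i. The standing assumptions hold;

ii. $\mathcal Q$ is connected and has more than one member.

Then there are constants $c,C,n_0>0$ such that the following hold for $n\ge n_0$ and $C\le\epsilon\le cn$, with $\ell=\log(n/\epsilon)$:

1. If every member of $\mathcal Q$ is Gaussian, then $k_n(0)\le d(d+3)/2$ and $b_n(\epsilon)\le C\ell$.
2. Otherwise,
$$c\,\ell\le k_n(\epsilon)\le C\ell^{d},\qquad c\,\ell^2\le b_n(\epsilon)\le C\ell^{d+1}.$$
3. If all members are product measures, in particular if $d=1$, the upper bounds in part 2 improve to $C\ell$ and $C\ell^2$. On the other hand, for every $d$ there are $D$, $\mathcal S$ and a connected family of two-point codebooks for which the lower bounds improve to $c\ell^d$ and $c\ell^{d+1}$.

For scalar data and a fixed large $\epsilon$, the least dimension is thus either at most 2 or of exact order $\log n$. The ordinary likelihood has no such gap, since there are exponential families of every dimension. The upper bounds are attained by the empirical moments of degree $O(\ell)$, which can be accumulated in one pass through the data.

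Polynomial summaries of this kind were used for ordinary likelihoods in [11]. A different, distributional notion of approximate sufficiency is studied in [10]. Our lower bounds are worst-case over $\mathcal X_n$, but $\mathcal S$ may be an arbitrarily small neighborhood of any regular source.

The same methods give a converse to the robustness property found in [5].

**Theorem 3 (Moment-Determined Rates)** Let $\mathcal V$ be a nonempty open set of sources on $A$, all regular for $Q$. Then $R(P,Q)$ is determined on $\mathcal V$ by finitely many averages $\langle P,t_i\rangle$ of bounded Borel functions if and only if $Q$ is Gaussian.

We do not treat other distortion measures or codebooks with memory.

## 6 Proofs

The positive constants $c,C$ may change from line to line. They never depend on $n$, $\epsilon$ or $k$.

### 6.1 Preliminaries

Read $|x-y|^2$ as $\sum_i(x_i-y_i)^2$ for complex $x$. Then $Z_Q$ is holomorphic on $\mathbb C^d\times\{\operatorname{Re}\lambda>0\}$. It depends continuously on $Q$, uniformly on compact sets, and so do its derivatives. For $\lambda>0$ its integrand has modulus at most $e^{\lambda(D+|\operatorname{Im}x|^2)}$.

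On $\mathbb R^d$, the function $Z_Q(\cdot,\lambda)$ is $(\pi/\lambda)^{d/2}e^{\lambda D}$ times the density of $Q*N(0,I/2\lambda)$. In particular it is positive and integrable, and it tends to zero at infinity.

Put $e_Q=\partial_\lambda f_Q$. For real $x$, the quantities $e_Q$ and $-\partial_\lambda e_Q$ are the mean and variance of $|x-Y|^2-D$ under the tilted law proportional to $e^{-\lambda|x-y|^2}Q(dy)$. Direct differentiation gives
$$e_Q=\frac d{2\lambda}-D+\frac{\Delta Z_Q}{4\lambda^2Z_Q}.\tag{2}$$
It follows that $e_Q(\cdot,\lambda)$ is not identically zero on $A$. Otherwise $\Delta Z_Q$ would be a multiple of $Z_Q$ on $\mathbb R^d$, and the Fourier transform would give $Z_Q=0$.

The function $\lambda\mapsto\langle P,e_Q(\cdot,\lambda)\rangle$ decreases from $D_{\rm av}-D$ to $D_{\min}-D$. So $(P,Q)$ is regular exactly when this function changes sign. In that case
$$V=-\langle P,\partial_\lambda e_Q(\cdot,\lambda)\rangle>0\quad\text{for all }\lambda>0,$$
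and the unique zero $\lambda_Q(P)$, which we call the *slope*, attains the maximum in (1).

Hence the regular pairs form an open set, on which $\lambda_Q(P)$ and $R(P,Q)$ are continuous. By compactness, the slopes of $\mathcal S\times\mathcal Q$ lie in a compact interval $\Lambda\subset(0,\infty)$, and $V$ is bounded above and below on $\mathcal S\times\mathcal Q\times\Lambda$.

Let $P_w=(P+\sum_i w_i\delta_{p_i})/(1+\sum_i w_i)$ with $p_i\in A$. By the implicit function theorem, $\lambda_Q(P_w)$ is analytic in $w$ near $0$, and
$$\partial_{w_i}\lambda_Q(P_w)\big|_{w=0}=e_Q(p_i,\lambda_Q(P))/V.\tag{3}$$
So the slope takes a whole interval of values on every nonempty open set of regular sources.

The next lemma is a uniform version of the expansion in [4].

**Lemma 1.** There is $C_1\ge1$ such that, for all large $n$, all $x\in\mathcal X_n$ and all $Q\in\mathcal Q$,
$$\big|L_n(Q,x)-nR(\hat P_x,Q)-\tfrac12\log n\big|\le C_1.$$

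*Proof.* Let $\lambda=\lambda_Q(\hat P_x)$, and let the $Y_i$ be independent with the tilted laws at the points $x_i$. Then $S=\sum_i(|x_i-Y_i|^2-D)$ has mean $0$ and variance $nV$. Its summands have uniformly bounded third moments. A change of measure gives
$$Q^n(B(x,D))=e^{-nR(\hat P_x,Q)}\,E[e^{\lambda S};S\le0].$$
By the Berry–Esseen theorem, $S$ falls in any given unit interval with probability at most $Cn^{-1/2}$. For a large enough constant $M$, it falls in $(-M,0]$ with probability at least $n^{-1/2}$. So the expectation lies between two constant multiples of $n^{-1/2}$. ∎

Define $\operatorname{gap}_R$ like $\operatorname{gap}_L$, with $R(\hat P_x,Q)$ in place of $L_n(Q,x)$. For large $n$, Lemma 1 gives
$$|\operatorname{gap}_L-n\operatorname{gap}_R|\le4C_1.\tag{4}$$

### 6.2 The Upper Bounds

If $Q$ is Gaussian, then $f_Q(\cdot,\lambda)$ is a polynomial of degree at most 2. Under $Q^n$, the total distortion minus $nD$ has Laplace transform $\exp(-n\langle\hat P_x,f_Q(\cdot,\lambda)\rangle)$. So $L_n(Q,x)$ and $R(\hat P_x,Q)$ depend only on the $d(d+3)/2$ empirical moments of degree 1 and 2.

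For Theorem 1, part 1, use the $K-1$ differences $R(\hat P_x,Q_j)-R(\hat P_x,Q_K)$. For part 2, use these low moments together with the rates of the non-Gaussian members. Both statistics are continuous, and they are $4C_1$-sufficient by (4).

For Theorem 2, note that $Z_Q\ge c$ on $A$, uniformly in $Q\in\mathcal Q$ and $\lambda\in\Lambda$. Its gradient is uniformly bounded on compact subsets of $\mathbb C^d$. So $f_Q(\cdot,\lambda)$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $A$. By Bernstein's estimate, its coefficient on the tensor Chebyshev polynomial of multi-degree $\alpha$ is at most $C\tau^{|\alpha|}$, for a fixed $\tau<1$.

Suppose that the $\hat P_x$- and $\hat P_{x'}$-averages of these polynomials agree to within $\eta$ for $|\alpha|\le m$. Then (1) gives
$$\operatorname{gap}_R(x,x')\le2\sup_{Q\in\mathcal Q,\ \lambda\in\Lambda}|\langle\hat P_x-\hat P_{x'},f_Q(\cdot,\lambda)\rangle|\le C(\eta+\tau^{m/2}).$$
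Take $\epsilon\ge8C_1$, $m=\lceil C\ell\rceil$ and $\eta=c\epsilon/n$. By (4), these $O(\ell^d)$ averages are $\epsilon$-sufficient. They remain so when each is rounded to $O(\ell)$ bits.

For product measures, $f_Q$ is a sum of functions of single coordinates, so $dm$ averages are enough. For Gaussians, $m=2$ is enough. This proves all the upper bounds.

### 6.3 Complex Zeros

A *line* is a map $t\mapsto u+tv$, where $u$ is interior to $A$, $v\in\mathbb R^d\setminus\{0\}$ and $t\in\mathbb C$. Given a line, write $F_Q(t,\lambda)=Z_Q(u+tv,\lambda)$. By Hurwitz's theorem, the property that $F_Q(\cdot,\lambda)$ has a zero is stable under small changes of $\lambda$.

**Lemma 2.**

(a) If $Q$ is not Gaussian and $\lambda>0$, then $F_Q(\cdot,\lambda)$ has a zero for all $(u,v)$ in a dense open set.

(b) For each $z\in\mathbb C^d$, the function $Z_Q(z,\cdot)$ has only countably many zeros in $(0,\infty)$.

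(c) Fix a line. All but countably many $\lambda_0>0$ are *ordinary*, in the following sense. Near each zero $(t_0,\lambda_0)$ we can write
$$F_Q(t,\lambda)=(t-z(\lambda))^mU(t,\lambda),$$
with $z$ and $U$ holomorphic, $U\ne0$ and $z'\neq0$. In that case $t\mapsto e_Q(u+tv,\lambda)$ has a simple pole at $z(\lambda)$, with residue $mz'(\lambda)$.

*Proof.* (a) The function $F_Q(\cdot,\lambda)$ is entire of order at most 2. If it has no zero, then by Hadamard's theorem it is the exponential of a polynomial of degree at most 2. So it has a zero whenever $\partial_v^3f_Q(u,\lambda)\ne0$.

This derivative is real-analytic in $(u,v)$. If it vanishes identically, then $f_Q(\cdot,\lambda)$ is quadratic and $Q*N(0,I/2\lambda)$ is Gaussian. Dividing characteristic functions shows that $Q$ is Gaussian.

(b) By dominated convergence, $Z_Q(z,\lambda)\to1$ as $\lambda\downarrow0$. So this analytic function is not identically zero.

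(c) Since $F_Q(\cdot,\lambda_0)\not\equiv0$, the Weierstrass preparation theorem applies near each zero. Outside a discrete set of $\lambda$, it gives roots that are locally holomorphic and of constant multiplicity. By (b), no root is constant. Countably many such neighborhoods cover the zeros. The residue comes from $e_Q=-\partial_\lambda F_Q/F_Q$. ∎

From now on a subscript $j$ stands for $Q_j$.

**Proposition 3 (Independence of Slopes)** Let $Q_1\ne Q_2$ be non-Gaussian, and let $\mathcal V$ be a nonempty open set of sources regular for both. Then the set $\{(\lambda_1(P),\lambda_2(P)):P\in\mathcal V\}$ has nonempty interior.

*Proof.* Suppose that it does not.

*Step 1: The slopes are locked together.* Suppose $e_1(\cdot,\lambda_1(P))$ and $e_2(\cdot,\lambda_2(P))$ were linearly independent on $A$ for some $P\in\mathcal V$. For suitable $p_1,p_2$ the Jacobian given by (3) would be invertible, and small $w_1,w_2>0$ would produce an open set of slope pairs. So the two functions are proportional for every $P\in\mathcal V$, and neither is zero.

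Fix $P$ and a point $p$ at which they do not vanish. By (3), both slopes have nonzero derivative along $(P+w\delta_p)/(1+w)$. Eliminating $w$, we obtain an open interval $J$, an analytic function $h$ with $h'\ne0$, and a nonvanishing function $\gamma$, such that
$$e_2(x,h(\lambda))=\gamma(\lambda)\,e_1(x,\lambda),\qquad\lambda\in J.\tag{5}$$
This holds on $A$, hence on $\mathbb R^d$, and hence along every line as an identity of meromorphic functions. Each $(\lambda,h(\lambda))$ is the slope pair of a source in $\mathcal V$.

*Step 2: Residues.* By Lemma 2 we can choose a line and $\lambda_0\in J$ such that $F_1(\cdot,\lambda_0)$ has a zero, $\lambda_0$ is ordinary for $F_1$, and $h(\lambda_0)$ is ordinary for $F_2$. Compare the poles in (5) near that zero. For $\lambda$ near $\lambda_0$ we get
$$z_2(h(\lambda))=z_1(\lambda),\qquad m_2\,z_2'(h(\lambda))=\gamma(\lambda)\,m_1z_1'(\lambda).$$
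Therefore $\gamma h'$ equals the constant $\kappa=m_2/m_1>0$. Integrating (5) in $\lambda$ gives
$$f_2(x,h(\lambda))-\kappa f_1(x,\lambda)=q(x),\qquad x\in\mathbb R^d,\tag{6}$$
for $\lambda$ near $\lambda_0$, where $q$ does not depend on $\lambda$.

*Step 3: Continuation to slope zero.* Let $P_0$ have slopes $(\lambda_0,h(\lambda_0))$, and put $\psi_j(\lambda)=\langle P_0,f_j(\cdot,\lambda)\rangle$. Each $\psi_j$ is strictly concave and is maximal at $\lambda_j(P_0)$. It tends to $0$ at $0$ and to $-\infty$ at $\infty$. By (6),
$$\psi_2(h(\lambda))=\kappa\psi_1(\lambda)+\langle P_0,q\rangle.$$
For $\lambda$ just below $\lambda_0$, the value $h(\lambda)$ lies on one side of the maximizer of $\psi_2$. On that side $\psi_2$ has an analytic inverse. So the last equation continues $h$ analytically and strictly monotonically as $\lambda$ decreases, until $\lambda$ or $h$ reaches $0$. The value $h$ stays bounded, because $\psi_1\ge0$ on $(0,\lambda_0)$.

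Let $(\lambda_*,h_*)$ be the endpoint of this arc. By analyticity, (6) holds along the whole arc. With the convention $f_j(\cdot,0)=0$, it follows that $q=f_2(\cdot,h_*)-\kappa f_1(\cdot,\lambda_*)$.

If $h_*>0$, then $\lambda_*=0$ and
$$Z_2(x,h(\lambda))^{m_1}=Z_2(x,h_*)^{m_1}\,Z_1(x,\lambda)^{m_2}$$
on $\mathbb R^d$, and hence on $\mathbb C^d$. By Lemma 2(a), $Z_2(\cdot,h_*)$ has a zero. That point is then a zero of $Z_2(\cdot,h)$ for an interval of values $h$, contrary to Lemma 2(b). The case $\lambda_*>0$ is symmetric. So $\lambda_*=h_*=0$ and $q=0$. Thus, for all small $\lambda$,
$$Z_2(x,h(\lambda))=Z_1(x,\lambda)^\kappa,\qquad h(0+)=0.\tag{7}$$

*Step 4: The exponent is one.* Fix a small $\lambda$ and put $\varphi=\log Z_1(\cdot,\lambda)$. Differentiate the logarithm of (7) in $\lambda$ and use (2). This gives constants $\gamma_1,\gamma_2$ with $\Delta Z_2/Z_2=\gamma_1\Delta Z_1/Z_1+\gamma_2$, that is,
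$$(\kappa-\gamma_1)\Delta\varphi+(\kappa^2-\gamma_1)|\nabla\varphi|^2=\gamma_2\quad\text{on }\mathbb R^d.$$
Suppose $\kappa\ne1$. If $\gamma_1=\kappa$, then $|\nabla\varphi|$ is constant. It vanishes at a maximum point of $Z_1$, so $Z_1$ is constant, which is absurd. Otherwise we have $\Delta\varphi+\nu|\nabla\varphi|^2=\nu'$ for real constants $\nu,\nu'$.

Recall that a function harmonic on a whole Euclidean space extends to an entire function. So does any solution of $\Delta W=\mu W$ on $\mathbb R^d$, since $We^{\sqrt{-\mu}\,x_{d+1}}$ is harmonic. There are three cases.

- If $\nu=0$, then $\varphi$ is entire. So $Z_1=e^\varphi$ has no zeros, contrary to Lemma 2(a).
- If $\nu<0$, then $W=e^{\nu\varphi}$ solves $\Delta W=\nu\nu'W$ and is entire. Along a line, $W'/W=\nu F_1'/F_1$. At a zero of $F_1$ this has a negative residue, which is impossible for an entire $W$.
- If $\nu>0$, then the same $W$ is positive and tends to zero at infinity. Its spherical means about the origin solve the radial equation. They are therefore nondecreasing if $\nu\nu'\ge0$, and they form a Bessel function that changes sign if $\nu\nu'<0$. Both are impossible.

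Hence $\kappa=1$. Integrating (7) over $x$ gives $h^{-d/2}e^{hD}=\lambda^{-d/2}e^{\lambda D}$. The function $s^{-d/2}e^{sD}$ is strictly decreasing near $0$, so $h(\lambda)=\lambda$ for small $\lambda$. Taking Fourier transforms in (7) now gives $Q_1=Q_2$, a contradiction. ∎

**Corollary 4.** Let $Q_1,\dots,Q_K\in\mathcal Q$ be distinct and non-Gaussian. Then there are a source $P$ interior to $\mathcal S$ and a line such that each function $F_j(\cdot,\lambda_j(P))$ has a zero shared by none of the others.

*Proof.* Start from any interior source. By Lemma 2(a), choose a line on which all $K$ functions have zeros. They continue to have zeros on an open set $\mathcal V\subset\mathcal S$ of sources.

Each slope takes an interval of values on every nonempty open subset of $\mathcal V$. By Lemma 2(c), we may therefore shrink $\mathcal V$ so that for each $j$ there is a continuous branch $z_j$ with $F_j(z_j(\lambda),\lambda)=0$ on an interval containing $\lambda_j(\mathcal V)$.

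Let $i\ne j$. By Lemma 2(b), the function $(\lambda,\mu)\mapsto F_i(z_j(\lambda),\mu)$ does not vanish on any open set. By Proposition 3, it is nonzero at $(\lambda_j(P),\lambda_i(P))$ for some $P\in\mathcal V$, and so for all nearby sources. Shrink $\mathcal V$ accordingly, and repeat for each pair $(i,j)$. ∎

### 6.4 The Lower Bounds

Fix a source $P$ interior to $\mathcal S$, a vector $v\neq0$, and a compact set $A'$ in the interior of $A$. Write
$$g_Q(p)=\partial_vf_Q(p,\lambda_Q(P)).$$
The next lemma turns linear independence of these functions into bounds on $k_n$ and $b_n$. The use of Borsuk's theorem for such bounds is due to [12].

**Lemma 5.** There is $c_2>0$ with the following property. Suppose that points $p_1,\dots,p_k\in A'$, a subspace $W\subset\mathbb R^k$ of dimension $j\ge1$, and a number $\sigma\in(0,1]$ satisfy
$$\sup_{Q,Q'\in\mathcal Q}\Big|\sum_{l=1}^k w_l\,(g_Q-g_{Q'})(p_l)\Big|\ge\sigma\|w\|_\infty,\qquad w\in W.\tag{8}$$
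Suppose also that $n\ge n_0$, $\epsilon\ge4C_1$ and
$$\Gamma:=c_2\,(\sigma/k)^{d+2}\,n/\epsilon>1.$$
Then $k_n(\epsilon)\ge j$ and $b_n(\epsilon)\ge j\log_2\Gamma$.

*Proof.* Put $s=\sigma/k$ and $\delta=c's$, where $c'$ is a small constant. If $c_2$ is small enough, then $n\ge\delta^{-(d+1)}$. Since $\delta^2\le\delta/k$, the integer $N=\lfloor\delta n/k\rfloor$ is at least $\delta n/(2k)$.

For $\|w\|_\infty\le\delta$, let the string $x(w)$ consist of $N$ copies of each point $p_l+w_lv$, followed by $n-kN$ fixed letters. Choose these letters so that their empirical distribution is within Wasserstein-1 distance $Cn^{-1/(d+1)}$ of $P$. This can be done by rounding $P$ on a grid of mesh $n^{-1/(d+1)}$.

Then $\hat P_{x(w)}$ is within distance $C\delta$ of $P$, so $x(w)\in\mathcal X_n$. The functions $e_Q$ are uniformly Lipschitz on $A$, and $V$ is bounded below. Hence the slopes at $\hat P_{x(w)}$ and at $P$ differ by at most $C\delta$. Differentiating (1) at its maximizer, we find that
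$$\partial_{w_l}\,nR(\hat P_{x(w)},Q)=N\big(g_Q(p_l)+O(\delta)\big),$$
uniformly in $Q$, $l$ and $w$.

Let $w,w'\in W$ have norm at most $\delta$. Integrate along the segment joining them, and use (8) and (4). Since $k\delta=c'\sigma$, we obtain, for small $c'$,
$$\operatorname{gap}_L(x(w),x(w'))\ge\tfrac12N\sigma\|w-w'\|_\infty-4C_1\ge\tfrac14c'ns^2\|w-w'\|_\infty-\epsilon.$$
The right side exceeds $\epsilon$ whenever $\|w-w'\|_\infty\ge r$, where $r=12\epsilon/(c'ns^2)$. For small $c_2$ we have $\delta/r\ge\Gamma>1$.

By the Borsuk–Ulam theorem, any continuous statistic with values in $\mathbb R^{j-1}$ takes the same value at $x(w)$ and $x(-w)$ for some $w\in W$ of norm $\delta$. Such a statistic is not $\epsilon$-sufficient, so $k_n(\epsilon)\ge j$.

By comparison of volumes, the ball of radius $\delta$ in $W$ contains at least $(\delta/r)^j$ points at mutual distances at least $r$. An $\epsilon$-sufficient statistic must separate the corresponding strings. This gives the bound on $b_n(\epsilon)$. ∎

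Once $P$ and a line are fixed, we abbreviate $F_Q(t)=F_Q(t,\lambda_Q(P))$ and
$$g_Q(t)=g_Q(u+tv)=-F_Q'(t)/F_Q(t).$$
We let $I$ be a closed real interval around $0$, short enough that its image $A'$ lies in the interior of $A$.

**Proof of Theorem 1.** Take $P$ and the line from Corollary 4. Each meromorphic function $g_j$ has a pole that the others lack, so $g_1,\dots,g_K$ are linearly independent on $I$. Hence the matrix $\big((g_j-g_K)(t_l)\big)_{j,l<K}$ is invertible for some points $t_l\in I$.

Thus (8) holds with $W=\mathbb R^{K-1}$ and a fixed $\sigma$. Lemma 5 gives $k_n(\epsilon)\ge K-1$ for $4C_1\le\epsilon\le cn$. With Section 6.2, this proves part 1.

A statistic that is $\epsilon$-sufficient for $\mathcal Q$ is also $\epsilon$-sufficient for each subfamily. If $\mathcal Q$ has infinitely many non-Gaussian members, part 1 therefore gives $k_n(\epsilon_n)\to\infty$. The other direction of part 2 was proved in Section 6.2. ∎

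For Theorem 2 we need (8) with $\sigma$ no smaller than exponential in $k$. We use the *two-constants theorem* [15, §4.5], in the following form. Let $\Omega\subset\mathbb C^m$ be a bounded domain, and let $E,E'\subset\Omega$ be compact, with $E$ not pluripolar. Then there is $\alpha\in(0,1]$ such that every holomorphic $G$ with $|G|\le H$ on $\Omega$ satisfies
$$\max_{E'}|G|\le H^{1-\alpha}\max_E|G|^\alpha.\tag{9}$$
A real ball is not pluripolar. When $m=1$, the condition on $E$ means positive logarithmic capacity.

**Lemma 6.** Let $\mathcal Q$ be connected, and suppose that the functions $F_Q$ do not all have the same zeros. Then there is $c>0$ such that, for every $k\ge1$, inequality (8) holds for some $k$ points of $A'$, with $W=\mathbb R^k$ and $\sigma=c^k$.

*Proof. Step 1: The zeros fill a set of positive capacity.* Let $z_*$ be a zero of $F_{Q'}$, and suppose that $F_{Q''}$ has no zero in the closed disc of radius $r_0$ around $z_*$. Let $E$ be the set of points of this disc that are zeros of some $F_Q$. It is compact.

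The set $E$ meets every circle $|t-z_*|=r$ with $0<r\le r_0$. Otherwise the number of zeros inside that circle would be a continuous, nonconstant, integer-valued function on the connected set $\mathcal Q$. So the 1-Lipschitz map $t\mapsto|t-z_*|$ takes $E$ onto an interval. Therefore $E$ has positive capacity [14, §5.3].

Choose $R_0\ge1$ so that the disc $E'=\{|t|\le R_0\}$ contains $I$ and all points within distance 1 of $E$. Let $\Omega=\{|t|<2R_0\}$. The functions $F_Q$ are uniformly bounded on each disc, and $F_Q(0)\ge c$.

*Step 2: A new function is always far from the old ones.* We claim that for any $k\ge0$ and any $Q_0,\dots,Q_k\in\mathcal Q$ there is $Q\in\mathcal Q$ such that
$$\max_I\Big|g_Q-\sum_{j=0}^ka_jg_j\Big|\ge c^{k+1}\quad\text{whenever all }|a_j|\le k+1.\tag{10}$$

Let $\Pi=\prod_{j=0}^kF_j$. Then $\Pi(0)\ge c^{k+1}$, and $|\Pi|\le C^{k+1}$ on $\Omega$. By (9), there is $z\in E$ with $|\Pi(z)|\ge c^{k+1}$. Choose $Q$ so that $F=F_Q$ vanishes at $z$. Put
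$$\beta=\sum_ja_jg_j,\qquad G=\Pi F\,(g_Q-\beta)=-\Pi\,(F'+\beta F).$$
The functions $\Pi'$, $\Pi\beta$ and $G$ are entire, and they are bounded by $C^{k+1}$ on $\Omega$. So there is a radius $r\in[c^{k+1},1]$ such that $|\Pi|\ge|\Pi(z)|/2$ and $r|\beta|\le1/2$ on the disc $|t-z|\le r$.

Let $M$ be the maximum of $|F|$ on that disc. Since $F(z)=0$, taking maxima over the disc gives
$$M\le r\max|F'|\le r\max|G/\Pi|+M/2.$$
Hence $\max_{E'}|G|\ge|\Pi(z)|M/4$.

Apply Hadamard's three-circles theorem to $F$, with center $z$ and radii $r$, $2R_0$ and $4R_0$. Since $F(0)\ge c$, it gives $M\ge c\,r^C$. Thus $\max_{E'}|G|\ge c^{k+1}$. Now (9), with $I$ in place of $E$, gives $\max_I|G|\ge c^{k+1}$. Dividing by $|\Pi F|\le C^{k+1}$ proves (10).

*Step 3: Maximal determinants.* Here we use the maximal-volume principle of [13]. Fix $Q_0$ and put $\tilde g_Q=g_Q-g_{Q_0}$. Let $V_0=1$, and let $V_k$ be the maximum of $|\det(\tilde g_{Q_j}(t_l))_{j,l\le k}|$ over $Q_j\in\mathcal Q$ and $t_l\in I$.

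Suppose $V_k>0$, and take a maximizing configuration. For any $Q$, let $a_1,\dots,a_k$ solve
$$\tilde g_Q(t_l)=\sum_{j=1}^ka_j\tilde g_{Q_j}(t_l),\qquad l\le k.$$
Cramer's rule and maximality give $|a_j|\le1$. Bordering the matrix by $Q$ and a point $t$ multiplies its determinant by $\tilde g_Q(t)-\sum_ja_j\tilde g_{Q_j}(t)$. This has the form in (10), with $a_0=1-\sum_{j\ge1}a_j$. Hence $V_{k+1}\ge c^{k+1}V_k$, and by induction this holds for all $k\ge0$.

The entries of the inverse of a maximizing $k\times k$ matrix are therefore at most $V_{k-1}/V_k\le c^{-k}$ in absolute value. This gives (8) with $\sigma=c^k/k$. Decreasing $c$ absorbs the factor $1/k$. ∎

**Proof of Theorem 2, part 2.** The Gaussian laws form a closed set, and $\mathcal Q$ has no isolated points. So $\mathcal Q$ contains two distinct non-Gaussian members. Corollary 4 provides $P$ and a line for which Lemma 6 applies.

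In Lemma 5 we then have $\Gamma\ge c_2e^{\ell-Ck}$. Take $k=\lfloor c\ell\rfloor$ with $c$ small. For large $\ell$ this gives $\Gamma\ge e^{\ell/2}$. Hence $k_n(\epsilon)\ge c\ell$ and $b_n(\epsilon)\ge c\ell^2$. The upper bounds, and part 1, were proved in Section 6.2. ∎

### 6.5 Sharpness in Dimension $d$

It remains to construct the two-point family in part 3 of Theorem 2. Let $P$ be uniform on $A$, and let $\phi(t)=1/(1+e^{-t})$. Given $(\xi,b)\in\mathbb R^d\times\mathbb R$ and $\lambda>0$, put
$$Q=(1-p)\delta_0+p\,\delta_y,\qquad y=\frac{\xi}{2\lambda},\qquad\log\frac p{1-p}=b+\lambda|y|^2.$$
Then
$$Z_Q(x,\lambda)=(1-p)\,e^{-\lambda(|x|^2-D)}\,(1+e^{\xi\cdot x+b}).$$
With $X\sim P$ and $\Phi=\phi(\xi\cdot X+b)$, the equation $\langle P,e_Q(\cdot,\lambda)\rangle=0$ becomes
$$\frac{|\xi|^2E[\Phi]}{4\lambda^2}-\frac{E[\Phi\,\xi\cdot X]}{\lambda}+E|X|^2-D=0.$$

Let $\xi_0=(1,0,\dots,0)$. At $(\xi,b)=(\xi_0,0)$ we have $E[\Phi\,\xi\cdot X]>0$. Take $D$ slightly below $E|X|^2$. Then the quadratic in $1/\lambda$ has a simple positive root, which extends continuously to a small closed ball $E_0$ around $(\xi_0,0)$.

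Let $\mathcal Q$ consist of the resulting codebooks. It is compact and connected. Each member is regular for $P$, with slope equal to the corresponding $\lambda$, because $V>0$. Let $\mathcal S$ be a small closed neighborhood of $P$. With $v=\xi_0$,
$$g_Q(x)=2\lambda x_1-\xi_1\,\phi(\xi\cdot x+b).$$

Let $p_1,\dots,p_k$ be the equally spaced product grid of $k=m^d$ points in $A'=[-a/2,a/2]^d$, where $m\ge3$. Fix $Q_0\in\mathcal Q$. Let $W$ consist of the vectors $w$ for which $\sum_l w_l\delta_{p_l}$ annihilates both $x_1$ and $g_{Q_0}$. Its dimension is at least $m^d-2$.

Take $w\in W$ with $\|w\|_\infty=1$, and let $\omega$ be the left side of (8). The function
$$\Psi(\xi,b)=\sum_lw_l\,\phi(\xi\cdot p_l+b)$$
is at most $C\omega$ in absolute value on $E_0$. It is holomorphic and bounded by $Ck$ on a fixed complex neighborhood of a real ball containing $E_0$ and the origin. By (9) and Cauchy's estimates, its Taylor coefficients at the origin of order at most $dm$ are bounded by $C^m\omega^\alpha$.

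For a multi-index $\mu\in\{0,\dots,m-1\}^d$, choose $i\in\{0,1\}$ so that $j=|\mu|+i$ is odd. The coefficient of $\xi^\mu b^i$ is
$$\frac{\phi^{(j)}(0)}{\mu!}\sum_lw_l\,p_l^\mu .$$
Since $\phi(t)=\frac12+\frac12\tanh(t/2)$, we have $|\phi^{(j)}(0)|\ge c^jj!$ for odd $j$. So all the moments $\sum_lw_lp_l^\mu$ are at most $C^m\omega^\alpha$ in absolute value.

The absolute values of the coefficients of each Lagrange polynomial of the grid sum to at most $C^m$. Hence $1=\|w\|_\infty\le C^m\omega^\alpha$, and (8) holds with $\sigma=c^m$. Lemma 5, with $m=\lfloor c\ell\rfloor$, now gives $k_n(\epsilon)\ge c\ell^d$ and $b_n(\epsilon)\ge c\ell^{d+1}$. ∎

### 6.6 Proof of Theorem 3

The Gaussian direction was shown in Section 6.2. Conversely, suppose that $R(\cdot,Q)$ is determined on $\mathcal V$ by the averages of $t_1,\dots,t_k$. Let $\mathcal T$ be the span of $1,t_1,\dots,t_k$.

We first show that $f=f_Q(\cdot,\lambda_Q(P))$ belongs to $\mathcal T$ for each $P\in\mathcal V$. If it does not, there are finitely supported probability measures $H^+,H^-$ on $A$ that agree on $\mathcal T$ but not on $f$. The two paths $(1-w)P+wH^\pm$ then have the same averages, and hence the same rates for small $w\ge0$. But the derivatives of these rates at $w=0$ are $\langle H^\pm-P,f\rangle$, which differ.

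So $f_Q(\cdot,\lambda)\in\mathcal T$ for all $\lambda$ in an open interval. Along any line, the meromorphic functions $\partial_tF_Q(\cdot,\lambda)/F_Q(\cdot,\lambda)$, for these $\lambda$, span a finite-dimensional space. Their poles therefore lie in one countable set.

If $Q$ is not Gaussian, Lemma 2(a) and Hurwitz's theorem give a line on which $F_Q(\cdot,\lambda)$ has a zero for uncountably many of these $\lambda$. A single point is then a zero for uncountably many $\lambda$, contrary to Lemma 2(b). ∎
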